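# Independence of the Pruning Tests for Variable Length Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The context algorithm fits a variable length Markov chain to $n$ letters by performing a test at every word that occurs at least twice. There are of order $n$ such tests. They reuse the same letters, and most of them rest on a handful of observations. We determine their joint null distribution.

Calibrate each test by Fisher's conditional method. Leave out the words seen only twice and the words with a period of at most $J_n$, where $J_n\to\infty$ arbitrarily slowly. Then all remaining randomized p-values are, jointly and in total variation, asymptotically independent and uniform. There is no bound on the depth, and the true chain may have up to $o(n)$ contexts. If periodic words are kept and all words seen at least $m$ times are tested, the joint law is asymptotically singular to independence for $m=2$, contiguous to it for $m\ge3$, and merges with it exactly when $m\to\infty$.

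We deduce versions of the algorithm with asymptotically exact familywise error rate and false discovery rate, and a central limit theorem for the number of rejections at a fixed cut-off.

*AMS subject classifications.* Primary 62M02; secondary 60C05, 60J10, 62J15.

*Key words and phrases.* Context algorithm, contiguity, exact conditional test, multiple testing, random permutation, suffix tree.

## 1 Introduction

The context algorithm of Rissanen (1983), in the version of Bühlmann and Wyner (1999), grows the tree of all words seen at least twice and then prunes it. Bühlmann and Wyner point out that each pruning decision is a likelihood ratio test, so that choosing the cut-off is a multiple testing problem. Their simulations calibrate the cut-off by the $\chi^2$ law of a single test. We ask for the joint law of all the tests. Two things stand in the way.

*Problem 1:* Most tests are far from the $\chi^2$ regime. For $n=4^8$ uniformly distributed DNA letters, each test concerns a table with 16 cells, and the sample sizes are as follows.

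| depth | 2 | 4 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| number of words | 16 | 256 | 4096 | 16384 | 65536 |
| mean count per word | 4096 | 256 | 16 | 4 | 1 |

*Problem 2:* The tests overlap heavily. The entries of the tables at one depth are the margins at the next, and together the tables determine the whole sample up to rotation. Errors that are harmless for one test could accumulate over $n$ of them.

We show that the tests are nevertheless independent in a strong sense. Two small exclusions remove all dependence asymptotically: the words seen exactly twice, where the usual tests are vacuous anyway, and a negligible number of words such as $AAAA\ldots$ or $ACAC\ldots$. After that, every event concerning the p-values has asymptotically the probability it would have for independent uniform variables.

For a fixed finite set of nodes, asymptotic independence of $\chi^2$ statistics is classical, cf. Anderson and Goodman (1957) and Billingsley (1961). Whittle (1955) and Dawson and Good (1957) gave exact laws for transition counts, closely related to those of contingency tables. For growing sets of nodes, Garivier and Leonardi (2011) give deviation bounds, and Belloni and Oliveira (2018) give a high dimensional Gaussian approximation. Majumder et al. (2026) study central limit theorems for chains of growing order. We know of no earlier joint limit law for the tests that reaches the nodes with bounded counts.

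Our method is to let the data consist of several circular words instead of one. In that model the p-values are exactly independent. For independent letters, the model underlies the correspondence of Gessel and Reutenauer (1993), which Crochemore et al. (2005) connected with the Burrows–Wheeler transform. The real data correspond to the event that there is only one circle, which has probability of order $1/n$. This gives a divergence of order $\log n$, in the spirit of the results of Effros et al. (2002) on that transform, but it says nothing about total variation.

The main work is to remove this factor $n$. We glue the circles together at words that no test looks at. Count-preserving rearrangements at repeated words appear in Ukkonen (1992) and Kandel et al. (1996). The role of short cycles is analogous to their role in the work of Robinson and Wormald (1994) on random regular graphs.

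Section 2 defines the tests, section 3 states the results on their joint law, and section 4 applies them. Section 5 contains all proofs.

## 2 Variable length Markov chains and their pruning tests

Let $\mathcal X$ be a finite alphabet with at least two letters. Words are written in forward time, so the children of a node $w$ are the words $uw$, $u\in\mathcal X$. A subword always consists of consecutive letters. For a stationary process, $P(v)$ is the probability of the word $v$, and $p(x|\omega)$ is the probability of the letter $x$ after the past $\omega$.

**Definition 2.1** *A word $w$ is internal if $p(\cdot|\omega)$ is not the same for all pasts $\omega$ ending in $w$. A context is a non-internal word all of whose proper suffixes are internal. The process is a variable length Markov chain (VLMC) if it has finitely many internal words. Its set of contexts is denoted by $\tau$.*

### 2.1 Tables and p-values

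We read the data $X_1,\ldots,X_n$ on a circle. Let $N(w)$ be the number of the $n$ positions at which the word $w$ starts. The *table* at $w$ is
$$T_w=\big(N(uwx)\big)_{u,x\in\mathcal X}.$$
It has row sums $N(uw)$, column sums $N(wx)$ and total $N(w)$. The pruning statistics for the children of $w$ are functions of this table:
$$\Delta_{uw}=\sum_{x}N(uwx)\log\frac{N(uwx)N(w)}{N(uw)N(wx)}.$$

**Definition 2.2** *The Fisher–Yates law $H_w$ gives each table $T$ with the margins of $T_w$ the probability*
$$H_w(T)=\frac{\prod_uN(uw)!\,\prod_xN(wx)!}{N(w)!\,\prod_{u,x}T_{ux}!}.$$
*Let $S$ be any real function of a table, for example $\max_u\Delta_{uw}$. The p-value at $w$ is*
$$U_w=H_w\big(S>S(T_w)\big)+V_w\,H_w\big(S=S(T_w)\big),$$
*where the $V_w$ are uniform on $[0,1]$, independent of each other and of the data.*

**Example 2.1** Even a single such test is not exact. Take $n=4$ independent binary letters, conditioned to contain two zeros, and let $w$ be the empty word. The Fisher–Yates probabilities of $N(00)=0,1,2$ are $\frac16,\frac46,\frac16$. The true probabilities are $\frac13,\frac23,0$. The last table would require separate circles for the zeros and the ones.

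### 2.2 Sequences of VLMC's and families of tests

As in Bühlmann and Wyner (1999), the sample of size $n$ may come from a VLMC $P_n$ that changes with $n$. Let $\mathcal B_n$ be the set of subwords of internal words of $P_n$. Let $B$ consist of the letter counts and the tables $T_w$, $w\in\mathcal B_n$. It contains all transition counts of the true model.

At every $w\notin\mathcal B_n$ the null hypothesis holds: given $w$, the letters before and after it are independent. For a fixed VLMC of order $k$, the set $\mathcal B_n$ contains only words shorter than $k$.

Call a word *$J$-periodic* if it is a subword of $yyy\cdots$ for some $y$ with $1\le|y|\le J$. There are at most $|\mathcal X|^{J+1}$ such words of each length, and none when $J=0$.

**Definition 2.3** *Let $w_1,w_2,\ldots$ be the words $w\notin\mathcal B_n$ that satisfy $N(w)\ge m$ and are not $J$-periodic, ordered by length and then lexicographically. Let $\mathbf U=(U_{w_1},U_{w_2},\ldots)$, continued by fresh independent uniform variables if the list is finite. Put*
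$$d_n(m,J)=\big\|\mathcal L(B,\mathbf U)-\mathcal L(B)\otimes\mathrm{Unif}[0,1]^{\mathbb N}\big\|.$$

Here $\mathcal L$ denotes the law, and $\|\mu\|=\sup_{0\le\phi\le1}|\int\phi\,d\mu|$. So $d_n$ is a total variation distance. We call the product law in this definition the *reference law*.

## 3 The joint law under increasing dimensionality

We make the following assumptions.

**(A1)** There are $\epsilon>0$, $C_0<\infty$ and $\rho_0<1$ such that, for all $n$, we have $p_n(x|\omega)\ge\epsilon$ and
$$|\log p_n(x|\omega)-\log p_n(x|\omega')|\le C_0\rho_0^{\ell}$$
whenever $\omega$ and $\omega'$ share their last $\ell\ge0$ letters.

**(A2)** The smallest probability $b_n$ of a context of $P_n$ satisfies $nb_n\to\infty$.

**Remark 3.1.** Both assumptions hold for every fixed VLMC with positive transition probabilities. Assumption (A2) allows $o(n)$ contexts. No separation between the transition laws of different contexts is required.

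**Theorem 3.1** *Assume (A1) and (A2). If $m_n\ge3$ and $J_n\to\infty$, then $d_n(m_n,J_n)\to0$.*

For a fixed VLMC, with $m_n=3$ and slowly growing $J_n$, the theorem covers at least $(1-o_P(1))\,n/(2|\mathcal X|)$ tests at once. The next result describes what happens when the periodic words are kept. We say that $S$ has *no ties* if it separates tables with equal margins. Any statistic can be given this property by a fixed rule for breaking ties.

**Theorem 3.2** *Assume (A1) and (A2), and let $J=0$.*

*(i) If $m_n\to\infty$, then $d_n(m_n,0)\to0$.*

*(ii) If $m_n\ge3$, then $\mathcal L(B,\mathbf U)$ is contiguous to the reference law: events whose reference probability tends to zero also have true probability tending to zero.*

*(iii) If $S$ has no ties, then $\liminf_n d_n(m,0)>0$ for every fixed $m\ge2$, and $d_n(2,0)\to1$.*

**Remark 3.2.** Suppose $S$ is invariant under permutations of the rows, as are $\max_u\Delta_{uw}$, $\sum_u\Delta_{uw}$ and Pearson's statistic. Then $U_w=V_w$ whenever $N(w)=2$. For these statistics nothing is lost by requiring $m\ge3$.

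**Remark 3.3.** Bühlmann and Wyner (1999, Remark 3.5) note that their consistency results are unaffected when "twice" is replaced by any fixed number. For the joint law of the tables, two and three behave entirely differently.

**Remark 3.4.** We prove a stronger statement about the tables themselves, Theorem 5.1, which involves no randomization. The results do not cover null words inside $\mathcal B_n$, and we do not obtain a useful rate of convergence.

## 4 Calibrating the context algorithm

In this section the VLMC is fixed and has positive transition probabilities, and $S=\max_u\Delta_{uw}$. The procedures use no knowledge of the true tree and no bound on the depth. Periodic words are included.

**Theorem 4.1** *Let $0<\alpha<1$ and $3\le m_n\le n^{1/3}$. Test all words with $N(w)\ge m_n$, and let $M$ be their number.*

*(i) Reject at $w$ if $U_w\le1-(1-\alpha)^{1/M}$. Let $\hat\tau$ be the tree whose internal words are the suffixes of the rejected words. Then $\mathbb P[\hat\tau=\tau]\to1-\alpha$.*

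*(ii) Apply the rule of Benjamini and Hochberg (1995): reject the $i$ smallest p-values, where $i$ is maximal with $U_{(i)}\le\alpha i/M$. Its false discovery rate tends to $\alpha$.*

Randomization is what makes the level exact at sparse nodes. If it is omitted by setting $V_w=1$, the proof shows that the error probability in (i) is asymptotically at most $\alpha$.

The second application concerns a fixed cut-off, as used in the simulations of Bühlmann and Wyner. It needs no randomization.

**Theorem 4.2** *Fix $K>0$ and put $q_w=H_w(S\ge K)$. With both sums running over all words seen at least twice,*
$$\frac{\sum_w\big(1_{[S(T_w)\ge K]}-q_w\big)}{\big(\sum_wq_w(1-q_w)\big)^{1/2}}\Rightarrow\mathcal N(0,1).$$

The left side is computable from the data. It gives a calibrated test for an excess of structure anywhere in the maximal tree.

## 5 Proofs

We drop the index $n$ from $P_n$ and take $n$ large. The constants $c,C>0$ and $\rho<1$ depend only on $|\mathcal X|$ and (A1), and may change from line to line. Further dependence is shown by a subscript.

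Let $P(v|\omega)$ be the probability that the past $\omega$ is followed by the word $v$. Define
$$z_j=\sum_{y\in\mathcal X^j}P(y|\cdots yy),\qquad P_j^\circ(y)=P(y|\cdots yy)/z_j .$$
The law $P_j^\circ$ on $\mathcal X^j$ is invariant under rotation.

**Lemma 5.1** *(i) $cP(v)\le P(v|\omega)\le CP(v)$. The probability that $d$ specified letters each equal a given function of the earlier letters is at most $\rho^d$, conditionally on any past.*

*(ii) Given any past, $v$ occurs after a gap of $g$ letters with probability $P(v)(1+O(\rho^g))$.*

*(iii) $|z_j-1|\le C\rho^j$, $z_j\ge c$, and $cP(y)\le P_j^\circ(y)\le CP(y)$.*

*(iv) If changing one letter changes $F(X_1,\ldots,X_s)$ by at most $a$, then $\operatorname{Var}F\le Csa^2$.*

Proof: Summing (A1) along $v$ gives
$$|\log P(v|\omega)-\log P(v|\omega')|\le C\rho_0^\ell\tag{5.1}$$
if the two pasts share their last $\ell$ letters. This and $p\le1-\epsilon$ prove (i).

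Couple two copies with different pasts maximally, letter by letter, as in Bressaud et al. (1999). After $\ell$ consecutive agreements, the next letters differ with probability at most $\min(1-\epsilon,C\rho_0^\ell)$. So each disagreement is the last with conditional probability at least $c$, and the time to the next one, if finite, has an exponential tail. Hence the time of the last disagreement has an exponential tail.

Apply this with one stationary copy. Outside an event of probability $C\rho^g$, the copies agree on the second half of the gap. Now (5.1) and (i) give (ii). The coupling also bounds the increments of the Doob martingale of $F$ by $Ca$, which gives (iv).

For (iii), group the words $y$ by their suffix $s$ of length $\lfloor j/2\rfloor$. By (5.1), the past $\cdots yy$ may be replaced by a fixed past ending in $s$, at the cost of a factor $1+O(\rho^j)$. By (ii), the group then contributes $P(s)(1+O(\rho^j))$ to $z_j$. Sum over $s$. The other claims follow from (i). □

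Let $L=\lceil C\log n\rceil$ with $C$ large. By (A2) and (i), all contexts are shorter than $L$. By (i), (iii) and rotation invariance,
$$\mathbb P[\text{some word of length }L\text{ occurs twice}]\le Cn^2\rho^L\to0.\tag{5.2}$$

### 5.1 A model with exactly independent tests

A *configuration* consists of $n$ positions, a letter $y_i$ at each position $i$, and a permutation $\sigma$ of the positions. Position $i$ *reads* the sequence $y_iy_{\sigma i}y_{\sigma^2i}\cdots$. Let $I_w$ be the set of positions whose reading begins with $w$, and let $N(w)=|I_w|$. Tables, p-values and $B$ are defined as before. The data form a configuration with a single cycle.

The *record* $R_m$ consists of $B$ and all pairs $(w,T_w)$ with $N(w)\ge m$.

Let $Q_0$ be the law on configurations proportional to the weight
$$\prod_{s\in\tau,\ x\in\mathcal X}p(x|s)^{N(sx)},$$
which is a function of $B$. Equivalently, $\sigma$ has probability proportional to the product of $z_j$ over its cycle lengths $j$, and given $\sigma$ the cycles carry independent words with laws $P_j^\circ$. Let $Q_J$ be $Q_0$ conditioned on having no cycle of length at most $J$.

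**Lemma 5.2** *Let $\gamma$ be a permutation that fixes every position outside $I_v$, and replace $\sigma$ by $\gamma\sigma$. Then $I_s$ is unchanged unless $s=s_1vs_2$ with $s_1,s_2$ nonempty. Consequently:*

*(a) $T_w$ is unchanged if $w$ does not contain $v$;*

*(b) if $v\notin\mathcal B_n$, then $B$ and the weight are unchanged;*

*(c) if $v\notin\mathcal B_n$ and $N(v)<m$, then $R_m$ is unchanged.*

Proof: Use induction on $|s|$, the case $|s|\le1$ being clear. Let $s=as'$, with $a$ a letter, not be of the excluded form. Then neither is $s'$. So the new $I_s$ equals $I_a\cap\sigma^{-1}\gamma^{-1}(I_{s'})$, with the old $I_{s'}$. Since $v$ is not a proper prefix of $s'$, the set $I_{s'}$ either contains $I_v$ or is disjoint from it. Thus $\gamma^{-1}(I_{s'})=I_{s'}$, which proves the claim.

Statements (a) and (b) follow. For (c), note that $N(v)$ is unchanged, and that in either configuration a word with count at least $m$ cannot contain $v$. □

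Let $\mathcal F_w$ be generated by $B$ and by the $T_{w'}$ and $V_{w'}$ for all words $w'$ preceding $w$, in the order of Definition 2.3. It determines the margins of $T_w$.

**Lemma 5.3** *If $w\notin\mathcal B_n$ is not $J$-periodic, then under $Q_J$ the conditional law of $T_w$ given $\mathcal F_w$ is $H_w$. Hence, for any $m$ and any $J'\ge J$, the sequence $\mathbf U$ formed with $(m,J')$ is under $Q_J$ independent of $B$ and i.i.d. uniform.*

Proof: Replacing $\sigma$ by $\gamma\sigma$, where $\gamma$ permutes $I_w$, does not change $I_w$. These replacements therefore partition the configurations into classes. By Lemma 5.2, the weight, $B$ and all earlier tables are constant on a class.

No cycle of length at most $J$ can meet $I_w$, and cycles avoiding $I_w$ are unaffected. So $Q_J$ is constant on each class.

The new entry $N(uwx)$ is $|\gamma(\sigma I_{uw})\cap I_{wx}|$. The sets $\sigma I_{uw}$ and the sets $I_{wx}$ form two partitions of $I_w$. For uniform $\gamma$, the table thus has law $H_w$.

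It follows that $U_w$ is uniform given $\mathcal F_w$. The last claim holds because the event that $w$ is the $i$th tested word belongs to $\mathcal F_w$. □

We need some facts about cycle lengths. For a uniform permutation of $n$ points, the mean of the product of weights $\lambda_j$ over the cycle lengths is the coefficient of $t^n$ in
$$\exp\Big(\sum_j\frac{\lambda_jt^j}j\Big)=\frac1{1-t}\exp\Big(\sum_j\frac{(\lambda_j-1)t^j}j\Big).$$
If $\lambda_j-1$ decays exponentially, uniformly in $n$, this coefficient is $\exp(\sum_j(\lambda_j-1)/j)+o(1)$. Let $f_J$ be the product of $z_j1_{[j>J]}$ over the cycle lengths. By Lemma 5.1(iii), for each $J\ge0$ and all large $n$,
$$\frac c{J+1}\le\mathbb Ef_J\le\frac C{J+1},\qquad \mathbb Ef_J^2\le\frac C{J+1}.\tag{5.3}$$
Therefore
$$Q_J\le C(J+1)Q_0,\qquad Q_0[\text{one cycle}]\le C/n,\qquad Q_0[\text{exactly }m\text{ fixed points}]\ge c_m.\tag{5.4}$$
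The last probability equals $z_1^m/m!$ times the ratio of $\mathbb Ef_1$ for $n-m$ points to $\mathbb Ef_0$ for $n$ points.

The central result compares this model with the data.

**Theorem 5.1** *Assume (A1) and (A2).*

*(i) $\lim_{J\to\infty}\limsup_{n\to\infty}\|\mathcal L_{Q_J}(R_3)-\mathcal L(R_3)\|=0$.*

*(ii) If $m_n\to\infty$, then $\|\mathcal L_{Q_0}(R_{m_n})-\mathcal L(R_{m_n})\|\to0$.*

### 5.2 Gluing two cycles

Let $n^{-2}\le\theta\le n^{-1/2}$ and $\theta<b_n$. Let $\mathcal D$ be the set of words with probability at most $\theta$ whose proper prefixes all have probability greater than $\theta$. This is a Tunstall dictionary. Every infinite sequence has exactly one prefix in $\mathcal D$. Each $v\in\mathcal D$ satisfies
$$\epsilon\theta\le P(v)\le\theta,\qquad \ell_0:=\lfloor c\log n\rfloor\le|v|\le L,\qquad v\notin\mathcal B_n.$$
The last property holds because words in $\mathcal B_n$ have probability at least $b_n$.

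Write $D_t$ for the dictionary word starting at position $t$, either in the stationary chain or in a circular word. Let $\mathcal G_t=\sigma(X_s:s<t)$.

**Lemma 5.4** *For each $t$ in an interval of $n_0$ integers, let there be at most $h$ words $v_{t,i}\in\mathcal D$ that are $\mathcal G_t$-measurable. Suppose that, for each $t$, they are distinct with probability at least $1-\kappa$. For the stationary chain put*
$$\chi_{t,i}=1_{[D_t=v_{t,i}]}/P(v_{t,i}),\qquad\psi_{t,i}=\mathbb E[\chi_{t,i}|\mathcal G_t].$$
*Then $\psi_{t,i}\le C$, and for any constants $a_i\in[0,1]$,*
$$\mathbb E\Big|\frac1{n_0h}\sum_{t,i}a_i(\chi_{t,i}-\psi_{t,i})\Big|\le C\sqrt{\frac{\log(2h)}{n_0h\theta}}+C\kappa.$$

Proof: The first bound is Lemma 5.1(i). Discarding the times at which the words are not distinct therefore costs at most $C\kappa$. Put $Y_t=\sum_ia_i\chi_{t,i}$ at the other times and $Y_t=0$ at the discarded ones. Then $0\le Y_t\le(\epsilon\theta)^{-1}$ and $\mathbb E[Y_t|\mathcal G_t]\le Ch$. Let $Z_t=Y_t-\mathbb E[Y_t|\mathcal G_t]$.

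Fix $d\ge0$, and let $Y_t'$ be the part of $Y_t$ coming from words longer than $d$. Then $Z_t-Y_t'$ is $\mathcal G_{t+d}$-measurable. Also, $Y_t'$ vanishes unless $X_t\cdots X_{t+d-1}$ is a prefix of some $v_{t,i}$. That event lies in $\mathcal G_{t+d}$ and has probability at most $\min(1,h\rho^d)$. Hence
$$\mathbb E[Z_tZ_{t+d}]=\mathbb E[Y_t'Z_{t+d}]\le\mathbb E[Y_t'Y_{t+d}]\le Ch\theta^{-1}\min(1,h\rho^d).$$
Summing over $t$ and $d$ gives $\mathbb E(\sum_tZ_t)^2\le Cn_0h\theta^{-1}\log(2h)$. □

Now fix an arbitrary configuration on $r$ positions, called *the rest*. Let $\Lambda_0$ be the law of $R_m$ after adding to it one cycle with law $P^\circ_{n-r}$. Let $\Lambda_j$ be the law of $R_m$ after adding instead two independent cycles with laws $P_j^\circ$ and $P^\circ_{n-r-j}$.

**Lemma 5.5** *The following hold uniformly in the rest.*

*(i) Let $m=3$ and $0<\delta<1/2$. Let $h\le2\log^6n$ be a positive integer and $r\le\exp(h^{1/6})$. Let $\mathcal J$ be a set of at most $h$ integers in $[2h,(1-\delta)n-r]$. Then for all $a_j\in[0,1]$,*
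$$\Big\|\sum_{j\in\mathcal J}a_j(\Lambda_j-\Lambda_0)\Big\|\le C_\delta h^{3/4}.$$

*(ii) If $m=m_n\to\infty$ and $r,j$ are fixed, then $\|\Lambda_j-\Lambda_0\|\to0$.*

Proof: Take $\theta=\eta/n$. In (i), let $\eta=h^{-1/3}$. In (ii), let $h=1$, $\mathcal J=\{j\}$, $a_j=1$, $\delta=1/4$, and let $\eta$ be a large constant. By (A2), $\theta<b_n$. Put $n_0=\lfloor\delta n/2\rfloor$ and
$$e=\sqrt{\log(2h)/(h\eta)}+h(h-1)\rho^h+n^{-c}.$$

Let $0\le\phi\le1$ be a function of the record. Write $\phi(y,y')$ for its value with the two added cycles $y\sim P_j^\circ$ and $y'\sim P_{n-r-j}^\circ$. Write $\phi(x)$ for its value with one added cycle $x\sim P_{n-r}^\circ$. These values are invariant under rotating any cycle. Positions in a cycle are numbered from $0$.

*Step 1: weighting two cycles by a match.* Let $v=D_0(y)$ and $\chi=1_{[D_0(y')=v]}/P(v)$. We claim that
$$|\mathbb E[\phi(y,y')\chi]-\mathbb E\phi(y,y')|\le C_\delta e.\tag{5.5}$$
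By rotation invariance, $\chi$ may be replaced here by
$$\bar\chi=\frac1{n_0h}\sum_{0\le t<n_0}\ \sum_{0\le i<h}\frac{1_{[D_t(y')=D_i(y)]}}{P(D_i(y))}.$$
So it suffices to bound $\mathbb E|\bar\chi-1|$. The words $D_t(y')$ involved do not wrap around. By Lemma 5.1(iii), we may thus replace $y'$ by the stationary chain at the cost of a constant factor.

Apply Lemma 5.4 given $y$, with $v_{t,i}=D_i(y)$. If $h>1$, then $j\ge2h$, and equality of two of these words forces $\min(h,\ell_0)$ letters of $y$ to repeat earlier ones. So they fail to be distinct with probability at most $Ch(h-1)\rho^{\min(h,\ell_0)}\le Ce$.

Each $\psi_{t,i}$ has mean one, is bounded, and depends only on the $L$ letters before $t$. By Lemma 5.1(iv), its average over $t$ is within $C_\delta Ln^{-1/2}$ of one in mean. This proves (5.5).

*Step 2: the matched word is rare.* Put $\beta_j=\mathbb E[\chi1_{[N(v)\ge m]}]$, where $N(v)$ is counted in the whole configuration. Note that $\mathbb E[\chi|y]\le C$. In case (i), the event $N(v)\ge3$ requires a third occurrence of $v$, in one of three places.

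* *In the rest.* The rest contains at most $r$ dictionary words. Each equals $D_0(y)$ with probability at most $C\max(\theta,\rho^j)$, according as its length is at most $j$ or not. The contribution to $\beta_j$ is at most $C(\eta+r\rho^j)$.

* *In $y$.* By symmetry it suffices to sum $\mathbb P[D_0(y)=D_s(y)]$ over $1\le s\le j/2$. If $j\le2L$, each term is at most $C\rho^{\min(j/2,\ell_0)}$. If $j>2L$, nothing wraps around. Since a word $v'$ is a prefix of $av'$ exactly when it is a prefix of $aaa\cdots$, the first $s$ letters leave only one possible common value of $D_0$ and $D_s$. Each term is then at most $C\theta$. The contribution is at most $C(j\rho^{j/2}+n^{-c}+\eta)$.

* *In $y'$.* Consider an occurrence at circular distance $t\ge1$ from position $0$. Given $y$, it contributes at most $C\theta$ if $t\ge|v|$. If $t<|v|$, it is impossible unless $t$ is a period of $v$, and then it contributes at most $C\rho^t$. With $\ell=\min(j,\ell_0)$, a number $t<\ell$ is a period of $v$ with probability at most $C\rho^{\ell-t}$. The contribution is at most $C(\eta+\ell\rho^\ell)$.

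Under the hypotheses of (i), these bounds give $\beta_j\le Ch^{-1/3}$.

In case (ii), the rest and $y$ contain at most $r+j$ occurrences. The estimate for $y'$ gives $\mathbb E[\chi N(v)]\le C(r+j+1+\eta)$. So $\beta_j\to0$ by Markov's inequality.

*Step 3: gluing.* Composing the permutation with the transposition of the two starting positions turns the cycles $y,y'$ into the single cycle $x=yy'$, and conversely. By Lemma 5.2, this is a bijection between pairs with $D_0(y)=D_0(y')=v$ and words with $D_0(x)=D_j(x)=v$. It preserves the weight, and it preserves the record if $N(v)<m$. Therefore
$$\Big|\mathbb E[\phi(y,y')\chi]-\frac{z_{n-r}}{z_jz_{n-r-j}}\,\mathbb E[\phi(x)\chi_{t,j}]\Big|\le\beta_j,
\qquad\chi_{t,j}=\frac{1_{[D_{t-j}(x)=D_t(x)]}}{P(D_t(x))}.\tag{5.6}$$
This holds for $t=j$, and hence for all $t$ by rotation invariance. Moreover, $z_{n-r}/z_{n-r-j}=1+O(\rho^{\delta n})$.

*Step 4: removing the weight from the single cycle.* We claim that
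$$\Big|\sum_{j\in\mathcal J}a_j\Big(\frac{\mathbb E[\phi(x)\chi_{t,j}]}{z_j}-\mathbb E\phi(x)\Big)\Big|\le C_\delta he.\tag{5.7}$$
Average over the $n_0$ values of $t$ following $\max\mathcal J$. Nothing wraps around, so it suffices to bound, for the stationary chain,
$$\mathbb E\Big|\frac1{n_0}\sum_{t}\sum_{j\in\mathcal J}\frac{a_j}{z_j}(\chi_{t,j}-z_j)\Big|.$$
For $s\in\mathcal X^j$, let $v(s)$ be the dictionary prefix of $sss\cdots$. Put $v_{t,j}=v(X_{t-j}\cdots X_{t-1})$. As observed in Step 2, $D_{t-j}=D_t$ holds exactly when $D_t=v_{t,j}$. So Lemma 5.4 applies, with the bounded coefficients $a_j/z_j$. For $j<j'$, the equality $v_{t,j}=v_{t,j'}$ forces $\min(j,\ell_0)$ letters to repeat earlier ones. Hence $\kappa\le Ce$.

It remains to compare $\psi_{t,j}$ with $z_j$. The word $s\,v(s)$ consists of $v(s)$ followed by one full period. A word containing $v(s)$ is not internal, so it determines the law of the next letter. Therefore
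$$\mathbb E\psi_{t,j}=\sum_{s\in\mathcal X^j}\frac{P(s\,v(s))}{P(v(s))}=\sum_{s\in\mathcal X^j}P(s|\cdots ss)=z_j.$$
Each $\psi_{t,j}$ is bounded and depends on at most $2L$ letters, at fixed offsets from $t$. By Lemma 5.1(iv), its average over $t$ is within $C_\delta Ln^{-1/2}$ of $z_j$ in mean. This proves (5.7).

Combining (5.5)–(5.7),
$$\Big\|\sum_ja_j(\Lambda_j-\Lambda_0)\Big\|\le C_\delta h\big(e+\max_j\beta_j\big).$$
In (i) we have $e\le Ch^{-1/4}$, which gives the claim. In (ii) the upper limit is at most $C\eta^{-1/2}$, and $\eta$ is arbitrary. □

### 5.3 Gluing all cycles

*Proof of Theorem 5.1.* First we replace the law of the data by $P_n^\circ$. The density of the data with respect to $P_n^\circ$ is bounded and depends only on the first and last $L$ letters. Records are invariant under rotation, so this density may be averaged over all rotations. The average has $P_n^\circ$-mean one, and changing a letter changes it by $O(L/n)$. By Lemma 5.1(iii) and (iv), the replacement costs $O(L/\sqrt n)$ in total variation.

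Next we use the Feller representation, cf. Arratia et al. (1992). Let the random set $\mathcal C\subset\{1,\ldots,n-1\}$ contain each $t$ independently with probability $1/(t+1)$. Then the gaps between consecutive points of $\mathcal C\cup\{0,n\}$ are distributed as the cycle lengths of a uniform permutation.

Let $\nu_J$ be the law of $\mathcal C$ given $\mathcal C\cap[1,J]=\emptyset$, an event of probability $1/(J+1)$. The cycle lengths under $Q_J$ are the gaps under $\mu_J=g\,\nu_J$, where $g$ is proportional to $f_J$. By (5.3), $\int g^2d\nu_J\le C$ for large $n$, with $C$ independent of $J$.

Let $\Lambda(\mathcal C)$ be the law of $R_3$ when the gaps of $\mathcal C$ carry independent circular words with laws $P_j^\circ$. We claim that for $G\ge1$, $0<\delta<1/2$ and all large integers $t_0\ge J$,
$$\limsup_n\Big\|\sum_{\mathcal C}\mu_J(\mathcal C)\big(\Lambda(\mathcal C)-\Lambda(\mathcal C\cap[1,t_0])\big)\Big\|
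\le\frac CG+G\delta+\frac{C_\delta G}{\sqrt{\log t_0}}.\tag{5.8}$$

Define $h_i=\lceil\log^6t_i\rceil$ and $t_{i+1}=t_i+h_i$, with $t_0$ so large that always $t_i\ge4h_i$. Call $\mathcal C$ *good* if:

* $g(\mathcal C)\le G$;
* it has no point above $(1-\delta)n$;
* whenever $t\in\mathcal C\cap(t_i,t_{i+1}]$, it has no point in $[t-2h_i,t)$.

The sets that are not good have $\mu_J$-mass at most $C/G+G\delta+CG(\log^6t_0)/t_0$. Let $\mu\le G\nu_J$ be the restriction of $\mu_J$ to good sets. A good set has at most one point in each block $(t_i,t_{i+1}]$.

Delete the points above $t_0$ block by block, starting from the top. The contribution of block $i$ is
$$\sum_{\mathcal C'\subset[1,t_i]}\ \sum_{t_i<t\le t_{i+1}}\mu\big[\mathcal C\cap[1,t_{i+1}]=\mathcal C'\cup\{t\}\big]\,\big(\Lambda(\mathcal C'\cup\{t\})-\Lambda(\mathcal C')\big).$$
Each coefficient is at most $(G/t_i)\,\nu_J[\mathcal C\cap[1,t_i]=\mathcal C']$.

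Fix $\mathcal C'$, and put $r=\max(\mathcal C'\cup\{0\})$ and $j=t-r$. Deleting $t$ merges cycles of lengths $j$ and $n-r-j$. We have $r\le t_i\le\exp(h_i^{1/6})$. For nonzero coefficients, we also have $2h_i\le j\le(1-\delta)n-r$. So Lemma 5.5(i) applies, conditionally on the other cycles. Block $i$ contributes at most $C_\delta Gh_i^{3/4}/t_i$ in norm. Since
$$\sum_i\frac{h_i^{3/4}}{t_i}\le C\sum_{t>t_0}\frac1{t\log^{3/2}t}\le\frac C{\sqrt{\log t_0}},$$
we obtain (5.8).

For (i), take $t_0=J$. Then $\mathcal C\cap[1,t_0]$ is empty, and $\Lambda(\emptyset)$ is the law of $R_3$ under $P_n^\circ$. Let $J\to\infty$, then $\delta\to0$, then $G\to\infty$.

For (ii), take $J=0$. Since $R_{m_n}$ is a function of $R_3$, the bound (5.8) also holds for $R_{m_n}$. For fixed $t_0$, the boundedly many remaining points can be deleted from the top by Lemma 5.5(ii), at total cost $o(1)$. Let $t_0\to\infty$, then $\delta\to0$, then $G\to\infty$. □

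### 5.4 Proofs of the results in sections 3 and 4

*Proof of Theorem 3.1.* Fix $J$. The pair $(B,\mathbf U)$ is a function of $R_3$ and the auxiliary uniform variables. Once $J_n\ge J$, Lemma 5.3 gives
$$d_n(m_n,J_n)\le2\|\mathcal L_{Q_J}(R_3)-\mathcal L(R_3)\|,$$
where the factor two accounts for the change in the law of $B$. Apply Theorem 5.1(i). □

*Proof of Theorem 3.2.* Assertion (i) follows in the same way from Theorem 5.1(ii). That result also gives $\|\mathcal L_{Q_0}(B)-\mathcal L(B)\|\to0$. By Lemma 5.3, we may therefore replace the reference law by $\mathcal L_{Q_0}(B,\mathbf U)$ in (ii) and (iii).

Consider events determined by $R_3$ and the auxiliary variables. If their $Q_0$-probabilities tend to zero, then by (5.4) so do their $Q_J$-probabilities, for each $J$. By Theorem 5.1(i), so do their true probabilities. This proves (ii).

For (iii), we first note that $(B,\mathbf U)$ determines $R_m$ almost surely. Proceed through the words in order. Whether $N(w)\ge m$, and if so the margins of $T_w$, can be read from $B$ and the earlier part of the record. Since $S$ has no ties, the next p-value then identifies $T_w$.

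By (5.4) and (A1), with $Q_0$-probability bounded away from zero there are $m$ fixed points carrying the same letter $a$. Then all words $a\cdots a$ have count at least $m$, and the record is infinite. For the data, the record is finite with probability tending to one, by (5.2). Hence $\liminf_nd_n(m,0)>0$.

A table with total at most one is determined by its margins. So $R_2$ determines all counts, and hence the multiset of readings. Consider the event that the $n$ readings are distinct and are all shifts of one another. By (5.2), its true probability tends to one. It forces $\sigma$ to have a single cycle, so its $Q_0$-probability is $O(1/n)$. Hence $d_n(2,0)\to1$. □

For the last two proofs, use Theorem 5.1(i) to choose $J_n\to\infty$, with $J_n\le\log\log n$, so slowly that
$$\|\mathcal L_{Q_{J_n}}(R_3)-\mathcal L(R_3)\|\to0.\tag{5.9}$$
By (5.2), we may restrict all tests and sums to words of length at most $L$. Only $n^{o(1)}$ of these are $J_n$-periodic or lie in $\mathcal B_n$. Changing one letter of the data changes the tables of $O(L^2)$ of them.

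We also use the classical normal limit for Fisher–Yates tables. If the total tends to infinity and the marginal proportions have positive limits, then $\max_u\Delta_{uw}$ converges in law to a maximum of nonzero positive semidefinite Gaussian quadratic forms. This limit is continuous and has support $[0,\infty)$.

*Proof of Theorem 4.1.* Assign to each position the longest word starting there whose count is at least $m_n$. A word is assigned to at most $|\mathcal X|(m_n-1)$ positions. So, with probability tending to one,
$$M\ge\frac n{|\mathcal X|(m_n-1)}\ge cn^{2/3}.$$
Lemma 5.1(iv) gives $\operatorname{Var}M\le CnL^4$. Hence $M/\mathbb EM\to1$ in probability. Also $M\le nL+1$. There are four kinds of words.

* *Words at which the null hypothesis is false.* There are finitely many. At each, $S$ is of order $n$. By Hoeffding's inequality for sampling without replacement, $U_w$ is exponentially small, so $MU_w\to0$ in probability.
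* *The finitely many null words in $\mathcal B_n$.* Here the entries are within $O_P(\sqrt n)$ of their means, so $S=O_P(1)$. By the normal limit, $U_w$ is bounded away from zero in probability.
* *The other $J_n$-periodic words.* Their p-values are uniform under $Q_0$. By the contiguity argument for Theorem 3.2(ii), they all exceed $n^{-1/2}$ with probability tending to one. Then $MU_w\ge cn^{1/6}$.
* *All remaining words.* By Theorem 3.1, outside an event of probability $o(1)$ their p-values can be taken to be the first $(1+o_P(1))\mathbb EM$ terms of an i.i.d. uniform sequence.

Thus the points $MU_w$ of the null words converge in law to a unit Poisson process on $[0,\infty)$.

The internal words are exactly the suffixes of the words at which the null hypothesis is false. Indeed, it is false at every internal word with no internal child, and true at every non-internal word. Since $M(1-(1-\alpha)^{1/M})\to-\log(1-\alpha)$, assertion (i) follows.

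For (ii), the four cases and Chernoff's binomial bound show that the number of rejections is tight, because $\alpha<1$. So the false discovery rate converges to that of the limit problem, which has finitely many non-null points at zero and a unit Poisson process of null points.

Add a null point at $x$ to this limit problem. Let $R'$ be the number of rejections when that point is placed at zero instead. The point $x$ is rejected exactly when $x\le\alpha R'$, and then there are $R'$ rejections. By the Mecke formula for Poisson processes, the false discovery rate is
$$\mathbb E\int_0^{\alpha R'}\frac{dx}{R'}=\alpha.\qquad\square$$

*Proof of Theorem 4.2.* Let $W=\sum_wq_w(1-q_w)$. The dictionary with $\theta=n^{-2/3}$ has at least $n^{2/3}$ words. For each of them, all margins of the table have mean of order $n^{1/3}$. By Lemma 5.1(i) and (ii), their variances are $O(n^{1/3})$. Chebyshev's inequality and the normal limit show that $q_w$ is bounded away from $0$ and $1$ with probability tending to one, uniformly over these words.

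Hence $\mathbb EW\ge c_Kn^{2/3}$. Since $\operatorname{Var}W\le CnL^4$, we get $W/\mathbb EW\to1$ in probability.

By Remark 3.2, words with $N(w)=2$ contribute nothing to either sum. Omitting the $J_n$-periodic words and those in $\mathcal B_n$ changes each sum by at most $n^{o(1)}$. The remaining sums are functions of $R_3$, so by (5.9) we may study them under $Q_{J_n}$.

By Lemma 5.3, the numerator is then a martingale with increments bounded by one, and the remaining part of $W$ is its predictable variance. The ratio of this variance to the deterministic sequence $\mathbb EW\to\infty$ tends to one in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. □
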